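\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\Dec}{Dec}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\softmax}{softmax}
\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\mcB{\mathcal{B}}
\newcommand\Nloss{N_{\mathrm{loss}}}
\newcommand\Nerr{N_{\mathrm{err}}}

\begin{document}
\title{Sample Complexity Bounds for Transferability Estimation: The Saving Is an Iterated Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much target data can be saved by predicting the outcome of transfer learning instead of carrying it out. Training a regularized softmax head on $r$ normalized features takes order $r$ examples. We prove that predicting its optimal loss to within $\varepsilon$, or its error rate up to margin $\varepsilon$, takes $r/(\log\log\cdots\log r)$ examples, where the logarithm is iterated $\Theta(\log(1/\varepsilon))$ times. Estimation is therefore asymptotically cheaper than training, with no model for the features or labels. However, no transferability measure can guarantee a saving of even $\log r$.
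\end{abstract}

\section{Introduction}

A standard way to solve a target task is to keep the features of a pretrained network and fit a new head on them. With many pretrained networks available, one would like to know beforehand how well each will do. Transferability measures are scores designed for this purpose. Nguyen et al.~\cite{mpa} gave one such score, the majority predictor accuracy (MPA), a guarantee in terms of the true risk: up to the source risk and a complexity term, a high MPA implies an accurate transferred model. This guarantee is one-sided, and it takes effect only when the target sample is large enough for the trained model itself to generalize. It leaves open the question behind the subject: \emph{can the outcome of transfer be predicted from less data than the transfer needs?}

We answer this question for the usual procedure, in which a softmax head is trained on $r$ frozen features with the cross-entropy loss and weight decay. We assume only that the features are normalized. Training then needs order $r$ examples. Let $N(r,\varepsilon)$ be the number of examples needed to predict the result to accuracy $\varepsilon$. For binary tasks, fixed weight decay, small fixed $\varepsilon$ and all large $r$, we prove
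\begin{equation}
\frac{c\,r}{\ln^{(\lfloor c\ln(1/\varepsilon)\rfloor)} r}\le N(r,\varepsilon)\le
\Big\lceil\frac{r}{\ln^{(\lceil C\ln(1/\varepsilon)\rceil)} r}\Big\rceil,
\label{eq:main}
\end{equation}
where $\ln^{(j)}$ is the $j$-fold logarithm. The upper bound holds for any fixed number of classes. Thus a vanishing fraction of the training data always suffices, but the fraction vanishes extremely slowly. The dimension at which a given saving becomes possible is a tower of exponentials, and \eqref{eq:main} determines its height up to a constant factor.

For the upper bound we introduce \emph{overlap extrapolation}. It imitates an average over many independent datasets using only twice the data of one, by analytic continuation in the overlap between the datasets. This lets us follow population gradient descent in expectation, although no iterate can be learned. For the lower bound we hide one bit in the target labels by recursive secret sharing. We then design features on which logistic regression decodes that bit.

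Our contributions are thus (1) a transferability measure with a two-sided guarantee from $o(r)$ examples, (2) a lower bound of the same form for all measures, even those given unlimited unlabeled data, and (3) the accuracy scale, $\varepsilon=\exp(-\Theta(\log^* r))$, at which the saving disappears.

\textbf{Related Work.} Widely used transferability measures include NCE~\cite{nce}, the H-score~\cite{hscore}, LEEP~\cite{leep} and LogME~\cite{logme}. To our knowledge, none has a two-sided guarantee for the trained softmax head from $o(r)$ examples. The theory of representation learning~\cite{maurer,aliakbarpour} studies the complementary problem of finding good features.

The closest work is that of Kong and Valiant~\cite{kong}, who showed that the performance of the best linear predictor can be estimated from too few examples to learn it (see also~\cite{dicker,verzelen}). They need $O(\sqrt r)$ examples when the covariance is known, and $r^{1-c(\varepsilon)}$ when it is not. Their results concern least squares under moment conditions, and classification under a logistic model with Gaussian features. We show that sublinear estimation survives without such a model, and that polynomial savings do not. For distributions on $r$ symbols, order $r/\log r$ examples are necessary and sufficient to estimate entropy and $L_1$ distance~\cite{valiant,jiao}, which are close relatives of the population NCE and MPA. By \eqref{eq:main}, this rate does not extend to general features.

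Several of our ingredients have precedents. Bias is removed by extrapolation in simulation-extrapolation~\cite{simex} and in predicting unseen species~\cite{orlitsky}, and by repeated resampling in~\cite{koltchinskii}. Priors that agree on smooth test functions are a standard tool for lower bounds~\cite{lepski,cai}. Our construction also borrows the link between secret sharing and bounded indistinguishability~\cite{bogdanov}, random rounding of a Hadamard transform~\cite{raz}, iteration with growing block lengths~\cite{elias}, and the use of weak feedback to make an energy minimizer act as a feedforward network~\cite{xie}.

\section{Transferability Estimation: Formal Setting}
\label{sec:setting}

Fix a pretrained feature extractor $w$. A target example consists of an input $x$ and a label $y\in[q]=\{1,\dots,q\}$, where $q\ge2$. We write $z=w(x)\in\R^r$ and let $P$ be the law of $(z,y)$. A head is a matrix $h\in\R^{q\times r}$ that gives the scores $hz$. Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm. In our theorems and proofs, $c$ and $C$ are positive absolute constants that may change from line to line.

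The cross-entropy loss is $\ell(u,y)=\ln\sum_a e^{u_a}-u_y$. Given a weight decay $\lambda\in(0,1]$, the transferred head $h^*$ minimizes
\[
F(h)=\E\,\ell(hz,y)+\tfrac{\lambda}{2}\|h\|^2 .
\]
We want to predict its optimal loss $F^*=F(h^*)$ and its true risk at margin $\gamma\ge0$,
\[
R_\gamma=P\big((h^*z)_y\le\gamma+\max_{a\ne y}(h^*z)_a\big).
\]

\begin{assumption}
\label{as:norm}
The features satisfy $\E\,zz^\top\preceq I$.
\end{assumption}

Any features with finite second moments satisfy this after whitening or rescaling. Nothing is assumed about the labels. For every head $h$ and every random vector $e\in\R^q$, the assumption gives
\begin{equation}
\E\|hz\|^2\le\|h\|^2,\qquad \|\E\,ez^\top\|^2\le\E\|e\|^2 .
\label{eq:bessel}
\end{equation}
The function $\psi(u,y)=-\nabla_u\ell(u,y)=e_y-\softmax(u)$ has norm at most $\sqrt2$ and is $\frac12$-Lipschitz in $u$. Since $\nabla F(h^*)=0$,
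\begin{equation}
\lambda h^*=\E\,\psi(h^*z,y)z^\top,\qquad \|h^*\|\le 2/\lambda .
\label{eq:stat}
\end{equation}

\begin{definition}
A transferability measure is a possibly randomized function of $n$ iid examples from $P$. Let $\Nloss(r,\varepsilon)$ be the least $n$ for which some measure lies in $[F^*-\varepsilon,F^*+\varepsilon]$ with probability at least $0.9$, for every $P$ satisfying Assumption~\ref{as:norm}. Define $\Nerr(r,\varepsilon)$ in the same way with the interval $[R_0-\varepsilon,R_\varepsilon+\varepsilon]$.
\end{definition}

We write $\Log x=\max(1,\ln x)$ and use the superscript $(j)$ for $j$-fold composition. The least $j$ with $\Log^{(j)}r=1$ is $\log^*r$. Our benchmark is the cost of training, which is given by the following standard fact.

\begin{lemma}
\label{lem:train}
The minimizer $\hat h$ of the empirical version $\hat F$ of $F$ satisfies $\E\|\hat h-h^*\|^2\le2r/(\lambda^2n)$. If $q=2$ and $n\le r/2$, every training rule has $\E F(\hat h)\ge F^*+1/12$ for some $P$ satisfying Assumption~\ref{as:norm}.
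\end{lemma}

\begin{proof}
Strong convexity gives $\|\hat h-h^*\|\le\|\nabla\hat F(h^*)\|/\lambda$. This gradient has mean zero and variance at most $2r/n$.

For the second claim, let $z=\sqrt r\,e_i$ with $i$ uniform, and give each $i$ a fixed label $y_i$ chosen at random. Then $F(h)$ is the average over $i$ of $\ell(u_i,y_i)+\frac\lambda2\|u_i\|^2$, where $u_i=\sqrt r\,he_i$. The scores $\pm\frac13$ show that the minimum of each term is below $\ln2-\frac16$. At least half of the indices are unseen, and their terms have conditional expectation at least $\ln2$.
\end{proof}

\section{Overlap Extrapolation}
\label{sec:overlap}

Suppose a statistic $X$ has the correct mean but a large variance, and we need a statistic with mean $g(\E X)$. We could apply $g$ to an average of $k$ independent copies of $X$, but this multiplies the sample size by $k$. We show that a factor of two is enough, whatever $k$ is.

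Let $S$ be a Poisson process with finite intensity measure $\nu$. For $t>0$, form $S_t$ by keeping each point of $S$ with probability $e^{-t}$ and adding an independent Poisson process of intensity $(1-e^{-t})\nu$. Then $S_t$ has the same law as $S$. For a function $G$ of the process, put
\[
T_tG(S)=\E[G(S_t)\mid S],\quad \Delta_\xi G(S)=G(S+\xi)-G(S),
\]
where $S+\xi$ is $S$ with the point $\xi$ added. We use three published facts.
\begin{itemize}
\item[(F1)] For square-integrable $G$, $\Var G\le\E\int(\Delta_\xi G)^2\,d\nu(\xi)$ \cite[Ch.~18]{last}.
\item[(F2)] $(T_t)$ is a symmetric Markov semigroup, and $\Var T_tG\le e^{-2t}\Var G$ \cite[Chs.~18, 20]{last}.
\item[(F3)] For $2\le p<\infty$, a symmetric Markov semigroup extends to a holomorphic family of contractions of $L^p$ on the sector $|\arg t|<\pi/p$ \cite[Ch.~III]{stein}.
\end{itemize}

The \emph{size} of a trigonometric polynomial $g(u)=\sum_\omega c_\omega e^{i\langle\omega,u\rangle}$, scalar or vector valued, is $\sum_\omega\|c_\omega\|(1+\|\omega\|^2)$. It bounds $g$ and its first two derivatives. For a random vector we write $\Var X=\E\|X-\E X\|^2$.

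\begin{lemma}
\label{lem:overlap}
For every integer $k\ge2$ there are finitely many times $t_j\in(0,1/k]$ and real weights $a_j$, with $\sum_ja_j=1$ and $\sum_j|a_j|\le\exp(k^{Ck})$, such that the following holds for every $\nu$. Let $X(S)\in\R^q$ be square-integrable, and let $g$ have size at most $B$. Put $\bar X_t=\frac1k\sum_{i=1}^kX(S_t^i)$, where the $S^i_t$ are copies of $S_t$ that are independent given $S$. Then
\[
\Big\|\sum_ja_j\,\E g(\bar X_{t_j})-g(\E X)\Big\|\le\frac Bk+B\sqrt{\frac{2\Var X}{k}} .
\]
\end{lemma}

\begin{proof}
Let $G_\omega=e^{i\langle\omega,X\rangle/k}$. Conditional independence gives
\[
f(t):=\E g(\bar X_t)=\sum_\omega c_\omega\,\E\big[(T_tG_\omega)^k\big].
\]
By (F3) with $p=2k$, the function $f$ extends holomorphically to $|\arg t|<\pi/(2k)$, and $\|f\|\le B$ there.

The map $\zeta=((kt)^k-1)/((kt)^k+1)$ sends this sector conformally onto the unit disc. It sends $(0,1/k]$ onto $(-1,0]$. It sends $t=k$ to $\zeta_0=1-\alpha$, where $\alpha=2/(k^{2k}+1)$. Put $N=\lceil(2/\alpha)\ln(k/\alpha)\rceil$. For $j\in[N]$, let $t_j$ correspond to $\zeta_j=-j\alpha/(4N)$, and let
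\[
a_j=\prod_{i\in[N],\,i\ne j}\frac{\zeta_0-\zeta_i}{\zeta_j-\zeta_i}
\]
be the Lagrange interpolation weights. They sum to one, and $\sum_j|a_j|\le(4N/\alpha)^N\le\exp(k^{Ck})$. By the residue theorem, $f(k)-\sum_ja_jf(t_j)$ equals
\[
\frac1{2\pi i}\oint\frac{f(t(\zeta))}{\zeta-\zeta_0}\prod_{j=1}^N\frac{\zeta_0-\zeta_j}{\zeta-\zeta_j}\,d\zeta .
\]
Letting the contour tend to the unit circle bounds its norm by
\[
\frac B\alpha\Big(\frac{1-3\alpha/4}{1-\alpha/4}\Big)^N\le\frac B\alpha e^{-\alpha N/2}\le\frac Bk .
\]

Finally, $\bar X_k$ has mean $\E X$. Conditioning on $S$ and using (F2) gives $\Var\bar X_k\le(1/k+e^{-2k})\Var X\le2\Var X/k$. Since $g$ is $B$-Lipschitz, $\|f(k)-g(\E X)\|\le B\sqrt{2\Var X/k}$.
\end{proof}

The restriction $t_j\le1/k$ is what saves data. For each $i$, the new points of all the $S^i_{t_j}$ can be obtained by thinning one process of intensity $\nu/k$. Hence all copies at all times can be built from a single process of intensity $2\nu$.

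We now define a score that estimates $\E\,\tau(h^*z,y)$. Here $\tau$ is any \emph{test loss}, meaning that $\tau(\cdot,y)$ is $1$-Lipschitz and $|\tau(0,y)|\le1$. Given $\varepsilon\in(0,1)$ and a budget of $n\le r$ examples, set
\[
D=\frac{100}{\lambda^2\varepsilon},\ \ L=\Big\lceil\frac{4\ln D}{\lambda}\Big\rceil,\ \ \rho=D^2r,\ \ m=\frac{n}{20\cdot2^{L+1}} .
\]

Restrict $\psi(\cdot,y)$ and $\tau(\cdot,y)$ to $[-D,D]^q$ and extend them by reflection. The extensions are $1$-Lipschitz and $4D$-periodic in each coordinate. Their Fej\'er means of degree $(qD)^C$ approximate them uniformly within $1/D$. This gives real trigonometric polynomials $\tilde\psi(\cdot,y)$ and $\tilde\tau(\cdot,y)$ of size at most $B=(qD)^{Cq}$ such that, at every $(u,y)$,
\begin{equation}
\|\tilde\psi-\psi\|\le\frac{1+2\|u\|}{D},\qquad|\tilde\tau-\tau|\le\frac{1+2\|u\|^2}{D}.
\label{eq:trig}
\end{equation}

Each example carries independent uniform \emph{marks}. Every level of the recursion below uses its own marks for splitting and thinning, and treats the marks of lower levels as part of the example.

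\begin{definition}
\label{def:score}
Replace every $z$ with $\|z\|^2>\rho$ by $0$. Put $H_0=0$ and $V_0=1$. For $l=0,\dots,L$, suppose $H_l\in\R^{q\times r}$ is a statistic of a marked Poisson sample of mean size $(2^l-1)m$. Take the times and weights of Lemma~\ref{lem:overlap} for $k=\lceil(3BDV_l)^2\rceil$. Let $\bar H_j$ be the average of the $k$ copies of $H_l$ at time $t_j$. Let $\mcB$ be an independent Poisson batch of mean size $m$, and put $V_{l+1}=(V_l+B\rho/m)\sum_j|a_j|$. If $l<L$, define
\[
H_{l+1}=\sum_ja_j\Big[\big(1-\tfrac\lambda2\big)\bar H_j+\frac1{2m}\sum_{(z,y)\in\mcB}\tilde\psi(\bar H_jz,y)z^\top\Big].
\]
If $l=L$, output the \emph{overlap extrapolation score}
\[
\widehat E=\sum_j\frac{a_j}m\sum_{(z,y)\in\mcB}\tilde\tau(\bar H_jz,y).
\]
\end{definition}

The score is a deterministic function of one marked Poisson sample, of mean size $(2^{L+1}-1)m\le n/20$. It uses no unlabeled data and no knowledge of $P$.

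\section{Upper Bounds for Arbitrary Target Tasks}
\label{sec:upper}

The matrices $H_l$ are very noisy and are useless as heads. We show that their means nevertheless converge to $h^*$, and that the scalar $\widehat E$ concentrates. Assumption~\ref{as:norm} is in force throughout.

\subsection{Bias of the Score}

\begin{lemma}
\label{lem:bias}
$|\E\widehat E-\E\,\tau(h^*z,y)|\le\varepsilon/2$.
\end{lemma}

\begin{proof}
Since $\E\|z\|^2\le r$, the truncation affects an event of probability at most $1/D^2$. By \eqref{eq:bessel} it changes $\nabla F$ by at most $2/D$ everywhere, so it moves $h^*$ by at most $2/(\lambda D)$. By \eqref{eq:stat} and Cauchy--Schwarz, it changes $\E\,\tau(h^*z,y)$ by at most $4/(\lambda D)\le0.04\varepsilon$. From now on $P$ and $h^*$ refer to the truncated task.

We first check that $\E\|H_l\|^2\le V_l^2$. Given $\bar H_j$, the Poisson sum $\frac1m\sum_{\mcB}\tilde\psi(\bar H_jz,y)z^\top$ has mean of norm at most $B$ and variance at most $B^2r/m$. Its $L^2$ norm is therefore at most $2B\rho/m$. The claim follows by induction and the triangle inequality.

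Let $h_l=\E H_l$. For fixed $(z,y)$, apply Lemma~\ref{lem:overlap} to $X=H_lz$. By \eqref{eq:bessel}, the average of $\Var(H_lz)$ over $z$ is at most $V_l^2$. So for $g\in\{\tilde\psi,\tilde\tau\}$,
\begin{equation}
\Big\|\sum_ja_j\,\E g(\bar H_jz,y)-g(h_lz,y)\Big\|_{L^2(P)}\le\frac{3BV_l}{\sqrt k}\le\frac1D,
\label{eq:step}
\end{equation}
where the inner expectation is over $\bar H_j$ only.

The gradient step
\[
\mathcal G(h)=h-\tfrac12\nabla F(h)=(1-\tfrac\lambda2)h+\tfrac12\E\,\psi(hz,y)z^\top
\]
fixes $h^*$. It is $(1-\lambda/2)$-Lipschitz, because the eigenvalues of $\nabla^2F$ lie in $[\lambda,\lambda+\frac12]$. We have $\E\bar H_j=h_l$ and $\sum_ja_j=1$, and $\mcB$ is independent of the $\bar H_j$. Hence \eqref{eq:bessel}, \eqref{eq:trig} and \eqref{eq:step} give
\[
\|h_{l+1}-\mathcal G(h_l)\|\le(1+\|h_l\|)/D .
\]
Put $d_l=\|h_l-h^*\|$. Since $\|h_l\|\le d_l+2/\lambda$ and $D\ge4/\lambda$,
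\[
d_{l+1}\le(1-\lambda/4)d_l+3/(\lambda D).
\]
It follows that
\[
d_L\le\frac2\lambda e^{-\lambda L/4}+\frac{12}{\lambda^2D}\le\frac{14}{\lambda^2D},
\]
and in particular $\|h_L\|\le3/\lambda$. One more use of \eqref{eq:trig} and \eqref{eq:step} gives
\[
|\E\widehat E-\E\,\tau(h^*z,y)|\le\frac{2+2\|h_L\|^2}{D}+d_L\le0.34\varepsilon .
\]
Adding the truncation error completes the proof.
\end{proof}

\subsection{Variance of the Score}

\begin{lemma}
\label{lem:var}
With $p=2^{L+2}$, we have
\[
\Var\widehat E\le\frac1r\Big(4q^2BV_{L+1}\,\frac\rho m\,(p+7+\ln r)\Big)^p .
\]
\end{lemma}

\begin{proof}
Let $S$ be the whole marked sample and $\nu$ its intensity. Fix a value of $S$ and put
\[
Y=\frac1\rho\Big\|\sum_{(z,y)\in S}(I+zz^\top)\Big\|_{\mathrm{op}},\qquad\sigma=\frac\rho m(1+Y)\ge1 .
\]
Call a matrix statistic $H$ \emph{$A$-stable} if, at this $S$,
\[
\|\Delta_\xi H\|^2\le\frac{A^2}{\rho}\quad\text{and}\quad\int\|(\Delta_\xi H)v\|^2d\nu(\xi)\le\frac{A^2}{\rho}
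\]
for all $\xi$ and all unit vectors $v$. Stability constants obey the triangle inequality under linear combinations.

When the recursion is unrolled, every batch $\mcB$ consists of the points of $S$ whose marks lie in a fixed set, and has mean size $m$. Let $H$ be $A$-stable with $A\ge1$, and let $g\in\{\tilde\psi,\tilde\tau\}$. Let $f(z)$ be either $1$ or $\langle v,z\rangle$ for a unit vector $v$. Then
\[
\E f^2\le1,\quad\frac1m\sum_{\mcB}f(z)^2\le\sigma,\quad\frac1m\sum_{\mcB}zz^\top\preceq\sigma I .
\]
We claim that $U=\frac1m\sum_{\mcB}f(z)g(Hz,y)$ satisfies
\begin{equation}
\|\Delta_\xi U\|_{L^2(\nu)}\le3q^2B\sigma A^2/\sqrt\rho .
\label{eq:gate}
\end{equation}
Write $\Delta=\Delta_\xi H$. Taylor's theorem splits $\Delta_\xi U$ into three terms.

The first is the contribution of $\xi$ itself, if it joins $\mcB$. Its $L^2(\nu)$ norm is at most $B/\sqrt m\le B\sigma/\sqrt\rho$.

The second is linear in $\Delta$. Its $a$-th coordinate is $\sum_{b\in[q]}(\Delta v_{ab})_b$, where
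\[
v_{ab}=\frac1m\sum_{\mcB}f(z)\,\partial_bg_a(Hz,y)\,z .
\]
These vectors do not depend on $\xi$, and their norms are at most $B\sigma$. So this term has $L^2(\nu)$ norm at most $q^2B\sigma A/\sqrt\rho$.

The third has norm at most $\frac Bm\sum_{\mcB}|f(z)|\,\|\Delta z\|^2$. By Cauchy--Schwarz, its square is at most
\[
B^2\sigma\|\Delta\|^2\cdot\frac1m\sum_{\mcB}f(z)^2\|\Delta z\|^2 .
\]
We have $\|\Delta\|^2\le A^2/\rho$. We also have $\int\|\Delta z\|^2d\nu\le A^2$, because $\|z\|^2\le\rho$. So this term has $L^2(\nu)$ norm at most $B\sigma A^2/\sqrt\rho$. This proves \eqref{eq:gate}.

Now let $H'=\frac1m\sum_{\mcB}\tilde\psi(Hz,y)z^\top$. Since $\tilde\psi$ is $B$-Lipschitz,
\[
\|\Delta_\xi H'\|\le B\sqrt\rho/m+B\sigma\|\Delta\|\le2B\sigma A/\sqrt\rho .
\]
Together with \eqref{eq:gate}, this shows that $H'$ is $3q^2B\sigma A^2$-stable. At every level, $\sum_j|a_j|\le V_{L+1}$. Put $\Gamma=4q^2BV_{L+1}\sigma$. By induction, every copy of $H_l$ is $\Gamma^{2^l-1}$-stable. Applying \eqref{eq:gate} with $f=1$ gives $\int(\Delta_\xi\widehat E)^2d\nu\le\Gamma^p/\rho$. By (F1), $\Var\widehat E\le\E\Gamma^p/r$.

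It remains to bound $\E(1+Y)^p$, for which we use the matrix Chernoff argument~\cite{ahlswede}. The matrix $Z=(I+zz^\top)/\rho$ satisfies $0\preceq Z\preceq2I$, so $\E e^Z\preceq I+3.2\,\E Z\preceq(1+7/\rho)I$. The Golden--Thompson inequality $\operatorname{tr}e^{Z+Z'}\le\operatorname{tr}(e^Ze^{Z'})$ then gives
\[
\E e^Y\le r\,\E(1+7/\rho)^{|S|}\le e^7r,
\]
since $\E|S|\le\rho$. The function $(p+\ln x)^p$ is concave for $x\ge1$. Jensen's inequality gives $\E(1+Y)^p\le(p+7+\ln r)^p$.
\end{proof}

\subsection{Sample Complexity of the Score}

The weights in Lemma~\ref{lem:var} are enormous, but they depend on $r$ only through the ratio $r/n$. The factor $1/r$ therefore wins in high dimension.

\begin{theorem}
\label{thm:score}
There is an absolute constant $C$ with the following property. Let $\varepsilon\in(0,1)$, $K\ge1$, $j\ge C\lambda^{-1}\ln(q/(\lambda\varepsilon))$ and $r\ge\exp^{(j)}(K)$. For every test loss $\tau$ and every $P$ satisfying Assumption~\ref{as:norm}, with probability at least $0.9$, the score uses at most $n=\lceil r/K\rceil$ examples and
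\[
|\widehat E-\E\,\tau(h^*z,y)|\le\varepsilon .
\]
\end{theorem}

\begin{proof}
For a large absolute constant $C_0$, let
\[
x_0=C_0+q+B+D+\rho/m+2^{L+2},\quad x_l=\exp^{(3l)}(x_0).
\]
If $V_l\le x_l$, then level $l$ uses $k\le10x_l^6$, and so $V_{l+1}\le2x_l^2\exp(k^{Ck})\le x_{l+1}$. Put $x=x_{L+1}$. Lemma~\ref{lem:var} gives
\[
\Var\widehat E\le\big(4x^5(x+7+\ln r)\big)^x/r .
\]
If $r\ge\exp^{(2)}(x)$, this is at most $e^{3(\ln\ln r)^2}/r\le\varepsilon^2/100$.

We have $D\le e^L$ and $\rho/m\le40\cdot2^LD^2K$. Hence $x_0\le K\exp(Cq^2L)$, and $\exp^{(2)}(x)\le\exp^{(j)}(K)$ as soon as $j\ge C(L+\ln q)$. The hypothesis on $j$ ensures this.

By Chebyshev's inequality, $|\widehat E-\E\widehat E|>\varepsilon/2$ has probability at most $0.04$. By Markov's inequality, more than $n$ examples are requested with probability at most $0.05$. Lemma~\ref{lem:bias} finishes the proof.
\end{proof}

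\begin{theorem}
\label{thm:upper}
There is an absolute constant $C$ such that, if $\varepsilon\in(0,1)$, $j\ge C\lambda^{-1}\ln(q/(\lambda\varepsilon))$ and $r\ge\exp^{(j)}(1)$, then
\[
\Nloss(r,\varepsilon),\ \Nerr(r,\varepsilon)\le\big\lceil r/\Log^{(j)}r\big\rceil .
\]
\end{theorem}

\begin{proof}
Let $\mathrm{Ent}(u)$ be the entropy of $\softmax(u)$. It is $2\ln q$-Lipschitz, and $\langle u,\psi(u,y)\rangle=\mathrm{Ent}(u)-\ell(u,y)$. By \eqref{eq:stat}, $\lambda\|h^*\|^2=\E\langle h^*z,\psi(h^*z,y)\rangle$. Therefore
\[
F^*=\tfrac12\,\E\big[\ell(h^*z,y)+\mathrm{Ent}(h^*z)\big].
\]
The function $\frac12(\ell+\mathrm{Ent})-\ln q$ becomes a test loss after division by $1+\ln q$.

For the error, let $\phi(u,y)$ be $1-(u_y-\max_{a\ne y}u_a)/\varepsilon$ clipped to $[0,1]$. Then $R_0\le\E\,\phi(h^*z,y)\le R_\varepsilon$, and $\varepsilon\phi/2$ is a test loss. Apply Theorem~\ref{thm:score} with $K=\Log^{(j)}r$ and with accuracies $\varepsilon/(1+\ln q)$ and $\varepsilon^2/2$, respectively.
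\end{proof}

\section{Lower Bounds for Arbitrary Measures}
\label{sec:lower}

Theorem~\ref{thm:upper} pays a constant number of exponentials for each gradient step. We now show that this cost belongs to the problem. In this section $q=2$ and the labels are $\pm1$. We write $\|x\|_\circ$ for the root mean square of the coordinates of $x$.

\subsection{Hiding a Bit in the Labels}

We first split a bit into shares. Small sets of shares reveal nothing, while a Lipschitz network with one hidden layer recovers the bit.

\begin{lemma}
\label{lem:share}
There are absolute constants $c_0\in(0,1)$, $\Lambda\ge1$ and $J,M_*\in\mathbb N$ with the following property. Put $\delta=(c_0/(16\Lambda))^2$. For every power of two $M\ge M_*$ there are a matrix $Q\in\R^{M\times JM}$ and distributions $\mathcal D_{+1},\mathcal D_{-1}$ on $\{\pm1\}^{JM}$ such that:
\begin{itemize}
\item[(i)] $\mathcal D_{+1}$ and $\mathcal D_{-1}$ have the same marginal on every set of at most $\sqrt M$ coordinates;
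\item[(ii)] $\|Qx\|_\circ\le\Lambda\|x\|_\circ$ for all $x$;
\item[(iii)] with $\Dec(x)=\frac1M\sum_{i=1}^M\tanh((Qx)_i)$, a vector $b\sim\mathcal D_s$ satisfies $s\Dec(b)\ge c_0$ with probability at least $1-\delta/4$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $f$ be the probability density proportional to $(\sin(t/8)/t)^8$. It has a finite sixth moment. Its characteristic function $\hat f$ is a multiple of the eightfold convolution of the indicator of $[-\frac18,\frac18]$. So $\hat f$ is nonnegative and vanishes outside $[-1,1]$.

For $s=\pm1$, put $f_s(t)=f(t)(1+s\sin3t)$. Then $\hat f_s=\hat f$ on $[-2,2]$. In particular, $f_s$ is a probability density with mean zero. The identity $\tanh t=\int_0^\infty\sin(\omega t)/\sinh(\pi\omega/2)\,d\omega$ gives
\[
\int\tanh(t)f_s(t)\,dt=s\int_0^\infty\frac{\hat f(\omega-3)}{2\sinh(\pi\omega/2)}\,d\omega=:3sc_0,
\]
and $c_0>0$.

Let $O$ be an orthogonal $M\times M$ matrix with entries $\pm M^{-1/2}$. Draw $\theta_1,\dots,\theta_M$ iid from $f_s$ and put $v=O\theta$. Given $v$, draw independent signs $b_{ik}$ with means $\sin(v_i/\Lambda)$, for $i\in[M]$ and $k\in[J]$. This defines $\mathcal D_s$. Define the linear map $Q$ by
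\[
Qb=O^\top\hat v,\qquad\hat v_i=\frac\Lambda J\sum_{k=1}^Jb_{ik}.
\]
Property (ii) follows from Cauchy--Schwarz.

Given $\theta$, a product of at most $\sqrt M$ distinct shares has mean equal to a product of that many sines. This is a linear combination of functions $e^{i\langle a,\theta\rangle}$ with $\|a\|_\infty\le1$. Their expectations $\prod_i\hat f(a_i)$ do not depend on $s$. The means of such products determine the marginals, which proves (i).

The $\theta_i$ are independent and centered, so $\E v_i^6\le C$. Using $|t-\sin t|\le|t|^3/6$, we get
\[
\E\|Qb-\theta\|_\circ^2=\E\|\hat v-v\|_\circ^2\le\Lambda^2/J+C/\Lambda^4 .
\]
If $s\Dec(b)<c_0$, then either $\|Qb-\theta\|_\circ>c_0$, or $\frac1M\sum_i\tanh\theta_i$ is more than $c_0$ from its mean. The probability of this is at most
\[
(C/\Lambda^4+\Lambda^2/J+1/M)/c_0^2 .
\]
Choosing first $\Lambda$, then $J$, then $M_*$ large makes this at most $\delta/4=c_0^2/(1024\Lambda^2)$.
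\end{proof}

We may enlarge $M_*$ to any fixed power of two, and we assume $M_*\ge16$ and $e^{-M_*\delta^2/2}\le\delta/4$. Take powers of two $M_1,\dots,M_L\ge M_*$ with
\begin{equation}
JM_{l+1}\le2^{\sqrt{M_l}}\qquad(1\le l<L).
\label{eq:growth}
\end{equation}
Consider the tree of height $L$ in which a node at height $l\ge1$ has $JM_l$ children. Let $o$ be its root, $\ch(u)$ the set of children of $u$, and $N_l$ the number of nodes at height $l$. Give the root a uniform sign $b_o$. Going down the tree, draw the signs $b_{\ch(u)}$ from $\mathcal D_{b_u}$, independently at different nodes.

Call every leaf \emph{good}. Call an internal node $u$ good if $b_u\Dec(b_{\ch(u)})\ge c_0$ and at most a fraction $\delta$ of its children are not good.

\begin{lemma}
\label{lem:tree}
The root is good with probability at least $0.99$. If each leaf sign is revealed independently with probability at most $1/(JM_1)$, then no rule guesses $b_o$ with probability above $0.54$.
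\end{lemma}

\begin{proof}
We show by induction that, given its sign, a node fails to be good with probability at most $\delta/2<0.01$. The first requirement fails with probability at most $\delta/4$ by Lemma~\ref{lem:share}. Given their signs, the children are good independently. So the second requirement fails with probability at most $e^{-M_*\delta^2/2}\le\delta/4$, by Hoeffding's inequality.

Call a leaf \emph{exposed} if it is revealed. Call a node at height $l\ge1$ exposed if more than $\sqrt{M_l}$ of its children are. Suppose each child is exposed with probability at most $1/(JM_l)$. A union bound shows that the node is exposed with probability at most $1/(\lfloor\sqrt{M_l}\rfloor+1)!\le2^{-\sqrt{M_l}}$. By \eqref{eq:growth}, this bound propagates up the tree. So the root is exposed with probability at most $1/16$.

Now fix the revealed set. We claim that if $u$ is not exposed, the law of the revealed signs below $u$ does not depend on $b_u$. This is trivial for a leaf. For an internal node, the subtrees of the children are independent given the children's signs. By induction, only the signs of the exposed children affect what is revealed. By Lemma~\ref{lem:share}(i), their joint law does not depend on $b_u$. This proves the claim, and a guess is therefore correct with probability at most $\frac12+\frac1{32}$.
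\end{proof}

\subsection{Features on Which Training Decodes the Bit}

For two classes, the rows of $h^*$ are $g^*$ and $-g^*$, where $g^*$ minimizes
\begin{equation}
\E\big[\ln(2\cosh\langle g,z\rangle)-y\langle g,z\rangle\big]+\lambda\|g\|^2 .
\label{eq:binary}
\end{equation}
The minimum is $F^*$, and the margin of an example is $2y\langle g^*,z\rangle$.

Choose $G\ge1$ with $\tanh(Gc_0/2)\ge1-c_0/(8\Lambda)$. Let $\kappa>0$ be an absolute constant, small enough in terms of $c_0$, $\Lambda$ and $G$. Introduce a real variable $B_u$ for every node and $X_u$ for every internal node. At height $l$, give them the weights
\[
\wt(B_u)=\kappa^{4l+2}/N_l,\qquad\wt(X_u)=\kappa^{4l}/N_l .
\]
Thus, for internal $u$,
\begin{equation}
\wt(B_u)=\kappa^2\wt(X_u),\quad\wt(X_u)=\kappa^2\!\!\sum_{v\in\ch(u)}\!\!\wt(B_v).
\label{eq:weights}
\end{equation}
For each variable $Y$, let one coordinate of $g$ be $\sqrt{\wt(Y)/2}\;Y$. There are at most $2N_0$ coordinates.

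A feature vector $z$ is now specified by the linear form $A=\langle g,z\rangle$ in the variables. For $\mu=\pm1$, let $P_{b,\mu}$ have the following atoms. Each is given by a form, a number $p$ such that its probability is $\lambda p$, and a label.
\begin{itemize}
\item[(a)] For each leaf $u$: the form $\kappa B_u$, with $p=\wt(B_u)/\kappa$ and label $b_u$.
\item[(b)] For each node $u$ at height $l\ge1$ and each $i\in[M_l]$: the form $U_{u,i}=(QB_{\ch(u)})_i-\kappa X_u$, with $p=\wt(X_u)/(\kappa M_l)$ and a uniformly random label.
\item[(c)] For each internal $u$: the form $W_u=GX_u-\kappa B_u$, with $p=\wt(B_u)/\kappa$ and a uniformly random label.
\item[(d)] One atom with all the remaining probability, $\lambda p_0$: the form $\alpha B_o$, where $\alpha=\kappa\wt(B_o)/p_0$, with label $\mu$.
\end{itemize}
The numbers $p$ in (a)--(c) sum to at most $2\kappa\le0.01$. Hence $0.99\le\lambda p_0\le1$ and $\lambda\kappa^{4L+3}\le\alpha\le1$. The law of $z$ depends on neither $b$ nor $\mu$. If $\bar y$ denotes the mean label of an atom, the objective \eqref{eq:binary} is $\lambda$ times
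\begin{equation}
\sum_{\text{atoms}}p\big(\ln(2\cosh A)-\bar yA\big)+\frac12\sum_Y\wt(Y)Y^2 .
\label{eq:energy}
\end{equation}

\begin{lemma}
\label{lem:decode}
$P_{b,\mu}$ satisfies Assumption~\ref{as:norm}. If the root is good, then the minimizer of \eqref{eq:energy} has $b_oB_o\ge1/2$, for both values of $\mu$.
\end{lemma}

\begin{proof}
By \eqref{eq:weights} and Lemma~\ref{lem:share}(ii), the atoms (b) at $u$ contribute at most
\[
2\kappa\Lambda^2\sum_{v\in\ch(u)}\wt(B_v)B_v^2+2\kappa\wt(X_u)X_u^2
\]
to $\sum pA^2$. The atom (c) at $u$ contributes at most $2\kappa G^2\wt(X_u)X_u^2+2\kappa\wt(B_u)B_u^2$. An atom (a) or (d) contributes at most $\kappa\wt(B_u)B_u^2$ for its node $u$. For small $\kappa$, therefore,
\[
\E\langle g,z\rangle^2\le\kappa(2\Lambda^2+2G^2+3)\sum_Y\wt(Y)Y^2\le\|g\|^2 .
\]

Now set the derivative of \eqref{eq:energy} in each variable to zero, and divide by the weight of that variable. We obtain
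\begin{align*}
B_u&=b_u-\tanh(\kappa B_u)-\kappa\beta_u&&(u\text{ a leaf}),\\
B_u&=\tanh(GX_u-\kappa B_u)-\kappa\beta_u&&(u\text{ internal}),
\end{align*}
and, for $u$ at height $l\ge1$,
\begin{equation}
X_u=\frac1{M_l}\sum_i\tanh U_{u,i}-\kappa G\tanh W_u .
\label{eq:X}
\end{equation}
Here $\beta_o=\tanh(\alpha B_o)-\mu$ and $\beta_{\ch(u)}=JQ^\top(\tanh U_{u,i})_i$. Lemma~\ref{lem:share}(ii) says that $\|Q\|_{\mathrm{op}}\le\Lambda/\sqrt J$, so $\|\beta_{\ch(u)}\|_\circ\le\Lambda$.

Put $\bar B_u=b_u$ for leaves and $\bar B_u=\tanh(GX_u)$ otherwise. In both cases,
\begin{equation}
|B_u-\bar B_u|\le\kappa|B_u|+\kappa|\beta_u| .
\label{eq:Bbar}
\end{equation}
If $\kappa\Lambda\le1/4$, this gives $\|B_{\ch(u)}\|_\circ\le2$, and then $\|(B-\bar B)_{\ch(u)}\|_\circ\le3\kappa\Lambda$. Also $|X_u|\le2$ by \eqref{eq:X}.

We show by induction that $|\bar B_u-b_u|\le c_0/(8\Lambda)$ at every good node. This is clear for leaves. If $u$ is internal and good, the induction hypothesis gives
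\[
\|(\bar B-b)_{\ch(u)}\|_\circ\le\frac{c_0}{8\Lambda}+2\sqrt\delta=\frac{c_0}{4\Lambda}.
\]
The function $\Dec$ is $\Lambda$-Lipschitz for $\|\cdot\|_\circ$. So \eqref{eq:X} implies, for small $\kappa$,
\[
|X_u-\Dec(b_{\ch(u)})|\le\frac{c_0}4+3\kappa\Lambda^2+2\kappa+\kappa G\le\frac{c_0}2 .
\]
Hence $b_uX_u\ge c_0/2$, and the choice of $G$ completes the induction. Errors do not accumulate from level to level, so $\kappa$ does not depend on $L$.

At the root, $|\beta_o|\le2$ and $|B_o|\le2$. If the root is good, \eqref{eq:Bbar} gives $b_oB_o\ge\frac78-4\kappa\ge\frac12$.
\end{proof}

\subsection{Sample Complexity of Any Measure}

\begin{theorem}
\label{thm:lower}
There are absolute constants $c$, $C$ and $r_0$ such that, if $q=2$, $r\ge r_0$, $j\ge1$ and $\varepsilon\le\lambda C^{-j}$, then
\[
\Nloss(r,\varepsilon),\ \Nerr(r,\varepsilon)\ge c\,r/\Log^{(j)}r .
\]
This holds even for measures that know the law of $z$. The bound for the error holds even if the measure only has to tell $R_\varepsilon\le0.01$ from $R_0\ge0.99$.
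\end{theorem}

\begin{proof}
We may assume $j\le\log^*r$. Put $L=2j+1$ and $C=\kappa^{-16}$, so that $2\varepsilon<\lambda\kappa^{4L+3}$.

We first choose the tree. Let $\varphi(x)$ be the least power of two that is at least $\max(M_*,\log_2^2(Jx))$. If the constant $M_*$ is large enough, then for all $x\ge1$,
\[
\varphi(x)\le\max(M_*,x),\qquad\varphi^{(2)}(x)\le\max(M_*,\ln x).
\]
Set $M_{L-i}=\varphi^{(i)}(r)$ for $1\le i<L$. Then $M_1\le M_*\Log^{(j)}r$. Let $M_L$ be the largest power of two for which $N_0=\prod_l(JM_l)\le r/2$. Since $(J\varphi(r))^L=r^{o(1)}$, we have $M_L\ge M_*$ for $r\ge r_0$. Condition \eqref{eq:growth} holds, and $N_0>r/4$. The features have at most $r$ coordinates, and we pad them with zeros.

Suppose the root is good. Changing $\mu$ from $-b_o$ to $b_o$ lowers \eqref{eq:binary} by $2\lambda\kappa\wt(B_o)\,b_oB_o$. Evaluate this at the minimizer for $\mu=-b_o$. By Lemma~\ref{lem:decode},
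\[
F^*(P_{b,b_o})\le F^*(P_{b,-b_o})-\lambda\kappa^{4L+3}.
\]
The atom (d) has margin $2\mu\alpha B_o$. This exceeds $\varepsilon$ if $\mu=b_o$, and it is negative if $\mu=-b_o$. So $R_\varepsilon\le0.01$ in the first case and $R_0\ge0.99$ in the second. For both the loss and the error, correct outputs on $P_{b,+1}$ and $P_{b,-1}$ therefore determine $b_o$.

Suppose some measure succeeds with $1\le n\le N_0/(10JM_1)$ examples. Draw a Poisson sample of atoms with mean size $10n$. It has at least $n$ points, except with probability $e^{-4n}<0.02$. Run the measure twice on the first $n$ points, once with each label $\mu$ on the atom (d). This recovers $b_o$ with probability at least $0.99\,(1-0.2-0.02)>0.75$.

However, the sample depends on $b$ only through the atoms (a) that it contains. Each of them appears independently, with probability at most $10n/N_0\le1/(JM_1)$. This contradicts Lemma~\ref{lem:tree}. Hence more than $r/(40JM_*\Log^{(j)}r)$ examples are needed.
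\end{proof}

\section{Discussions}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together give \eqref{eq:main}. Both allow $\varepsilon$ to vary with $r$, so they also locate the point at which estimation stops being sublinear. For binary tasks and fixed $\lambda$, there are constants $c_\lambda,C_\lambda>0$ such that
\[
\Nloss,\ \Nerr=
\begin{cases}
o(r)&\text{if }\varepsilon\ge\exp(-c_\lambda\log^*r),\\
\Omega(r)&\text{if }\varepsilon\le\exp(-C_\lambda\log^*r).
\end{cases}
\]
In particular, the margin in the definition of $\Nerr$ is necessary. With fewer than $cr$ examples, no measure can always tell whether the transferred head has accuracy at least $99\%$ or at most $1\%$.

The lower bound covers MPA, LEEP and every other score computed from a pretrained model and an iid target sample. In our construction the model and the input distribution are fixed before the hidden signs are drawn, so source data and dummy source labels add no information. One-sided guarantees such as those of~\cite{mpa} are not affected. A two-sided guarantee with a polynomial saving, however, needs further assumptions or a different training loss, as in~\cite{kong}.

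Our results are about limits. The score of Definition~\ref{def:score} is guaranteed to save data only in astronomically high dimension, and we do not propose it for practical use. The constants in the lower bound are also large. We have not determined the constant factor in the number of logarithms, or its exact dependence on $\lambda$. We also do not treat actively chosen labels or fine-tuning of the feature extractor.

\section{Conclusion}

The performance of a retrained softmax head can be predicted from asymptotically fewer examples than are needed to train it, for all normalized features and all labels. At accuracy $\varepsilon$, the best possible saving is a logarithm iterated $\Theta(\log(1/\varepsilon))$ times. A natural next question is which verifiable properties of pretrained features restore a polynomial saving.

\end{document}
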